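# Tight Oracle Complexity Bounds for Selective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective learning, a learner watches an arbitrary sequence of $n$ data points, picks a future window and one of $m$ models, and competes with the best model for that window. Qiao and Valiant [QV21] achieved excess risk $O((\log\log m+\log\log n)/\log n)$ by evaluating every model, and asked whether an efficient algorithm can do comparably well.

We settle the black-box version of this question. The learner may evaluate individual losses and call an empirical risk minimization (ERM) oracle, paying for each data point it submits. For every budget $Q$ between $\mathrm{polylog}(mn)$ and $m/\mathrm{polylog}(mn)$, the optimal excess risk is $\Theta(\min\{1,\log(m/Q)/\log n\})$. Thus the doubly logarithmic dependence on $m$ requires an almost linear budget, while a polylogarithmic budget is as good as $m^{0.99}$.

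We also consider learners that fix their window and $q$ training samples in advance. For each constant $q$ and $\mathrm{polylog}(n)\le m\le n$, their optimal excess risk under budget $m^{1/10}$ is $\Theta((\log m/\log n)^{1-2^{-q}})$. In particular, one ERM call achieves $\sqrt{\log m/\log n}$, and this is tight.

## 1 Introduction

Suppose that labeled data arrive over time, with no promise that the future resembles the past, and that we must deploy one model from a class of size $m$. In *selective learning* [QV19, QV21], the learner decides when the deployment starts and how long it lasts. It is judged by its *excess risk*, the amount by which its model trails the best model during that period.

Qiao and Valiant [QV21] showed that excess risk $O((\log\log m+\log\log n)/\log n)$ is achievable on every sequence of length $n$. Their algorithm keeps a weight for each model. Large classes, however, are usually accessed through a training procedure, which we idealize as an ERM oracle. Training on the block just before the window, as in [QV19], guarantees only $O(\sqrt{m/\log n})$, and can incur constant excess risk already for $m=\Theta(\log n)$. Whether a different efficient algorithm can approach exponential weights was left open in [QV21, Section 1.4].

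We determine the whole tradeoff between excess risk and oracle cost. The lower bound comes from an oracle that, at every timescale, reveals only models that are about to expire. The upper bound uses the fact that a finite class must reuse its models. If training is spread over many timescales before a random point, the model's loss after that point can greatly exceed its loss before it on only about $\log m$ of the timescales.

### 1.1 Problem Setting

We write $\ell_i(s)\in[0,1]$ for the loss of model $i\in[m]$ on data point $s\in[n]$. A *sample* $T$ is a nonempty list of times with positive weights. Its length is $|T|$, and $\ell_i(T)$ is the weighted sum of the losses of model $i$ on it.

**Problem 1 (Selective Learning with Oracles).** An instance consists of the losses and a function $\mathsf{ERM}$ with $\mathsf{ERM}(T)\in\arg\min_i\ell_i(T)$ for every $T$. Both are fixed in advance. The learner knows $m$ and $n$. At each time $t\in\{0,\dots,n-1\}$ it may make any number of queries of two kinds:

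- a *value query* returns $\ell_i(s)$ for some $s\le t$, at cost $1$;
- an *ERM call* returns $\mathsf{ERM}(T)$ for a sample of times at most $t$, at cost $|T|$.

It has no other access to the losses. At some time $t$ it must stop and choose $w\in[n-t]$ and $\hat\imath\in[m]$. Its excess risk is
$$\frac1w\sum_{s=t+1}^{t+w}\ell_{\hat\imath}(s)-\min_i\frac1w\sum_{s=t+1}^{t+w}\ell_i(s).$$
A learner has *budget* $Q$ if its total cost never exceeds $Q$.

**Remark (The oracle model).** These are the oracles of Hazan and Koren [HK16], except that we charge each call for the length of its input. As in their model, ties may be broken arbitrarily, and our lower bounds use this freedom.

**Definition (Non-Adaptive and Planned Learners).** A learner is *non-adaptive* if it draws its window before making any query. It is *$q$-planned* if, in addition, it makes at most $q$ ERM calls and draws their samples before making any query. Its value queries and its final model may still depend on the answers.

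Throughout, $n$ is sufficiently large and $c$ is a sufficiently large absolute constant.

### 1.2 Overview of Results

**Tight bounds for every budget.** Our first two theorems determine the optimal excess risk up to a constant factor.

**Theorem 1.** *If $(\ln mn)^c\le Q\le m/(\ln mn)^c$, there is a non-adaptive learner with budget $Q$ whose expected excess risk on every instance is $O(\log(m/Q)/\log n)$.*

We prove this in Section 2 using a procedure that we call *anchored ERM*.

**Theorem 2.** *If $1\le Q\le m/(\ln n)^c$, every learner with budget $Q$, adaptive or not, has expected excess risk $\Omega(\min\{1,\log(m/Q)/\log n\})$ on some instance.*

The proof is in Appendix A. Whenever the guarantee of [QV21] is $o(1)$, matching it therefore requires $Q\ge m/\mathrm{polylog}(mn)$. For every budget from polylogarithmic to $m^{0.99}$, the horizon needed for a small excess risk $\epsilon$ is $m^{\Theta(1/\epsilon)}$.

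**A hierarchy of planned learners.** The ERM algorithm of [QV19] is $1$-planned. We find the best rate for each constant number of calls.

**Theorem 3.** *Fix $q\ge1$ and let $m\ge(\ln n)^c$. There is a $q$-planned learner with budget $\mathrm{polylog}(n)\le m^{1/10}$ and expected excess risk $O_q\big((\log m/\log n)^{1-2^{-q}}\big)$. For $q=1$, it outputs the result of its one ERM call and makes no value queries.*

**Theorem 4.** *Fix $q\ge1$ and let $m\ge(\ln n)^c$. Every $q$-planned learner with budget $m^{1/10}$ has expected excess risk $\Omega_q\big(\min\{1,\log m/\log n\}^{1-2^{-q}}\big)$ on some instance.*

These are proved in Section 3 and Appendix B. A better choice of training sample thus improves the dependence of plain ERM on $m$ exponentially, and further calls give the exponents $3/4,7/8,\dots$.

### 1.3 Related Work

Selective prediction was introduced by Drucker [Dru13], and selective learning by Qiao and Valiant [QV19]. Our starting point is [QV21], from which we take the telescoping inequality (1), exponential weights on blocks (Lemma 1), and hard instances whose losses vary linearly with the logarithm of the timescale. Their general lower bounds are statistical and have order $\log\log m/\log n$. Later work treats restricted stopping times [LQ25], and bandit feedback and memory [BCC26].

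Hazan and Koren [HK16] proved that online learning with an optimization oracle takes time $\tilde\Theta(\sqrt m)$. Inserting their algorithm into the scheme of [QV21] gives excess risk $O(\log m/\log n)$ in roughly that time. Theorem 1 attains this risk at polylogarithmic cost, which their lower bound rules out for any online learner used in that scheme. We borrow two of their ideas. Our lower bounds hide useful models behind an oracle that reveals them too late. For large budgets we combine past leaders with randomly sampled models, an idea they relate to [Ald83]. Online learning of Littlestone classes from ERM oracles is studied in [AAD+23, AHR25, AHR26].

Lemma 2 is modeled on the exponential integrability of the Hilbert transform of a bounded function [Zyg59]. Its proof uses a standard potential with a decreasing learning rate, as in [REGK14]. Our reweighting is in the spirit of boosting [FS97], and doubly exponential schedules like that of Section 3 occur in batched bandits [PRCS16].

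### 1.4 Discussion

**Further open problems.** Theorem 4 concerns samples that are fixed in advance. We do not know the optimal exponent when each of a constant number of samples may depend on earlier answers. Our lower bounds also leave room for efficient algorithms that exploit the structure of a particular class.

**The price of an ERM call.** One could instead charge one unit per query and one unit per distinct data point used. Cost $Q$ under that convention is at most $Q^2$ under ours, so the tradeoff is the same for $Q\le m^{0.49}$. The case of unit-cost calls on arbitrarily large samples remains open.

## 2 The Anchored ERM Algorithm

Let $k=\lfloor\log_3n\rfloor$ and $\lambda=(\ln m)/k$. The hypotheses of Theorems 1 and 3 imply $m\ge k$. Arrange the times $1,\dots,3^k$ as the leaves of a complete ternary tree, and identify each node with its block of times. The children of $u$, in time order, are $u^L,u^M,u^R$. Let $\ell_i(v)$ be the average loss of model $i$ on block $v$. For a *pool* $P\subseteq[m]$, put
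$$\ell_*(v)=\min_{i\in[m]}\ell_i(v),\qquad \gamma(P,v)=\min_{i\in P}\ell_i(v)-\ell_*(v).$$

Our learners draw a uniform root-to-leaf path $v_0,\dots,v_k$ and a uniform starting depth $d_0\in\{0,\dots,\lfloor k/2\rfloor\}$. They move down the path while enlarging a pool, and use a node of the path as the window. Each depth they use exceeds $d_0$ by an offset of at most $k/2$ that is independent of $d_0$, the path and the data.

The mean of $\ell_*$ over the blocks at a given depth lies in $[0,1]$ and is non-increasing in the depth. Averaging over $d_0$ and telescoping gives
$$\mathbb E[\ell_*(v_d)-\ell_*(v_{d+\Delta})]\le 2\Delta/k.\tag{1}$$
A pool is *ready at depth $d$* if it is computed from times before $v_d$, and the rest of the path is still uniform given $P$ and $v_d$. For such a pool, applying (1) and keeping the member that is best on $v_d$ gives
$$\mathbb E\,\gamma(P,v_{d+\Delta})\le\mathbb E\,\gamma(P,v_d)+2\Delta/k.\tag{2}$$

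Set $N=\lceil k^9\ln m\rceil$ and $V=\lceil\log_3(k^2\ln m)\rceil$. If $\hat\ell_i(v)$ is the average loss on $N$ independent uniform times in $v$, Hoeffding's maximal inequality gives
$$\mathbb E\max_i|\hat\ell_i(v)-\ell_i(v)|\le\sqrt{\ln(2m)/(2N)}\le k^{-4}.\tag{3}$$

The next lemma, proved in Appendix C.1, shows that finding a good pool is enough.

**Lemma 1.** *Given a pool $P$ ready at depth $d$, one can choose a model for the window $v_{d+V}$ with at most $3^V|P|$ value queries and expected excess risk at most $\mathbb E\,\gamma(P,v_d)+(2V+1)/k$.*

To describe how a model is added to the pool, fix a block $U$ and an integer $\Delta$. Call the descendants $\Delta$ levels below $U$ its *pieces*. An *inner node* is a descendant $u$ whose depth $|u|$ below $U$ satisfies $0\le|u|<\Delta$. For a function $g$ on pieces, $g(u)$ denotes its average over the pieces of $u$.

Let $\omega$ give each piece a weight in $[1/k,1]$, and let $\pi$ be the distribution on pieces proportional to $\omega$. For an inner node $u$ and a piece $s\subseteq u^R$, let $\omega_s(u)$ be the average over $u$ after the weights of all pieces later than $s$ are replaced by $0$. Define
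$$\alpha_s(u)=\frac{\omega(u^M)}{\omega_s(u)^2},\qquad \mathrm{Past}_s(g)=\sum_{u:\,s\subseteq u^R}\alpha_s(u)\,g(u^M).$$
The coefficient $\alpha_s(u)$ is a substitute for $1/\omega(u)$ that needs no data after $s$. Note that $1/(3k)\le\omega(u^M)/3\le\omega_s(u)\le\omega(u)$.

> **Algorithm 1: Anchored ERM**
>
> *Input:* $U$, $\Delta$, a target piece $x$, and query access to $\omega$.
>
> 1. Choose $v$ uniformly among the inner nodes with $x\subseteq v^M$.
> 2. Draw an *anchor* $s$ from $\pi$ conditioned on $s\subseteq v^L$, by rejection sampling with at most $k^2$ trials.
> 3. For every inner node $u$ with $s\subseteq u^R$:
>    - Estimate $\omega(u^M)$ and $\omega_s(u)$ from $N$ uniform pieces each, raising the second estimate to $1/(3k)$ if it is smaller. Let $\hat\alpha$ be the resulting estimate of $\alpha_s(u)$.
>    - Add $N$ uniform times from $u^M$ to $T$, each with weight $\hat\alpha/N$.
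> 4. Return $\mathsf{ERM}(T)$. If step 1 or 2 fails, or $T$ is empty, return model $1$.

The algorithm touches only pieces before $x$. It evaluates $\omega$ at most $k^2+2\Delta N$ times and makes one call of size at most $\Delta N$. Given the anchor, the law of its output does not depend on $x$ or $v$. We denote this random output by $h_s$.

Call $u$ *balanced* if each of its children has average weight at least $\omega(u)/2$, and define
$$\mathrm{Fut}_s(g)=\sum_{u\text{ balanced}:\ s\subseteq u^L}\frac{g(u^M)}{\omega(u)}.$$
The same middle block lies in the anchor's future if the anchor turns left, and in its past if it turns right. The following lemma exploits this symmetry.

**Lemma 2.** *Let $\kappa>0$ and $g_1,\dots,g_m$ be functions on pieces with $0\le g_i\le\kappa$. Draw $s\sim\pi$, let $U=u_0,\dots,u_\Delta=s$ be its path, and put $A=\max_{j<\Delta}\kappa(u_j)/\omega(u_j)$. Then*
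$$\mathbb E\max_i\big[\mathrm{Fut}_s(g_i)-32\,\mathrm{Past}_s(g_i)\big]\le48\ln m\cdot\mathbb EA.$$

*Proof.* Set
$$X_{i,j}=\mathbb I[u_j\text{ balanced}]\,\frac{g_i(u_j^M)}{\omega(u_j)}\Big(\mathbb I[u_{j+1}=u_j^L]-16\,\mathbb I[u_{j+1}=u_j^R]\Big).$$
At balanced nodes $\alpha_s(u)\ge1/(2\omega(u))$, so the bracket in the lemma is at most $\sum_jX_{i,j}$.

Let $\eta_j^{-1}=48\max_{j'\le j}\kappa(u_{j'})/\omega(u_{j'})$. Since $\kappa(u_j^M)\le3\kappa(u_j)$, the number $y=\eta_jg_i(u_j^M)/\omega(u_j)$ lies in $[0,1/16]$. At a balanced node the path turns left with probability at most $2/3$ and right with probability at least $1/6$. Hence
$$\mathbb E[e^{\eta_jX_{i,j}}\mid u_j]-1\le\tfrac23(e^y-1)-\tfrac16(1-e^{-16y})\le\tfrac23\cdot2y-\tfrac16\cdot8y=0.$$
At other nodes $X_{i,j}=0$.

Let $S_j\in\mathbb R^m$ have coordinates $\sum_{j'<j}X_{i,j'}$, and let $\Phi_\eta(z)=\eta^{-1}\ln(\frac1m\sum_ie^{\eta z_i})$. Jensen's inequality gives $\mathbb E[\Phi_{\eta_j}(S_{j+1})\mid u_j]\le\Phi_{\eta_j}(S_j)$. By the power mean inequality $\Phi_\eta$ is non-decreasing in $\eta$, and $\eta_j$ is non-increasing in $j$. So $\mathbb E\,\Phi_{\eta_{\Delta-1}}(S_\Delta)\le0$. The lemma follows from $\max_iz_i\le\Phi_\eta(z)+(\ln m)/\eta$. ∎

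For a piece $x$, let $f_i(x)=\ell_i(x)-\ell_*(x)\in[0,1]$. Put $\delta(U)=\min_if_i(U)$, which equals $\ell_*(U)$ minus the mean of $\ell_*$ over the pieces.

**Lemma 3.** *Let $\Delta\ge18\ln m$, let $x$ be a uniform piece, and let $h$ be the output of Algorithm 1. Suppose that either (i) $\omega\equiv1$ and $\kappa>0$ is arbitrary, or (ii) $\kappa=\omega$. With $A$ as in Lemma 2 and an absolute constant $C$,*
$$\mathbb E\min\{f_h(x),\kappa(x)\}\le C\Big(\delta(U)+\frac1k+\frac{\ln m}{\Delta}\,\omega(U)\,\mathbb EA\Big).$$

*Proof.* Put $g_i=\min\{f_i,\kappa\}$ on pieces. Expectations over $s$ below refer to $\pi$.

**The loss on the past.** We have $\alpha_s(u)\le9k^2$, and $(y,z)\mapsto y/z^2$ is $O(k^3)$-Lipschitz on $[0,1]\times[1/(3k),1]$. By (3), each node in step 3 contributes at most $O(k^3/\sqrt N)+9k^{-2}\le1/k$ to $\mathbb E\max_i|\ell_i(T)-\mathrm{Past}_s(\ell_i)|$. Since $\ell_i-f_i$ does not depend on $i$,
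$$\mathbb E[\mathrm{Past}_s(f_{h_s})\mid s]\le\min_i\mathrm{Past}_s(f_i)+2\Delta/k.$$

Suppose $u$ has $H$ pieces. As $s$ runs through $u^R$, the quantity $\omega_s(u)$ grows in steps of $\omega(s)/H$, from a value of at least $\omega(u^M)/3$ before the first step. Comparing a sum with an integral,
$$\sum_{s\subseteq u^R}\pi(s)\alpha_s(u)=\frac{3^{-|u|}}{\omega(U)}\sum_{s\subseteq u^R}\frac{\omega(s)}{H}\cdot\frac{\omega(u^M)}{\omega_s(u)^2}\le\frac{3^{-|u|}}{\omega(U)}\int_{\omega(u^M)/3}^\infty\frac{\omega(u^M)}{z^2}\,dz=\frac{3^{1-|u|}}{\omega(U)}.$$
Also $\sum_u3^{-|u|-1}f_i(u^M)\le\Delta f_i(U)$, because $f_i\ge0$. Taking $i$ to be the best model on $U$, we obtain
$$\mathbb E\,\mathrm{Past}_s(g_{h_s})\le\mathbb E\,\mathrm{Past}_s(f_{h_s})\le9\Delta\,\delta(U)/\omega(U)+2\Delta/k.\tag{4}$$

**From the target to the anchor.** The number of choices in step 1 is $\mathrm{Binomial}(\Delta,1/3)$. It is below $\Delta/6$ with probability at most $e^{-\Delta/18}\le1/k$. Step 2 fails with probability at most $e^{-k}\le1/k$. Therefore
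$$\mathbb E\,g_h(x)\le\frac2k+\frac6\Delta\sum_u3^{-|u|-1}\,\mathbb E\big[g_{h_s}(u^M)\mid s\subseteq u^L\big].\tag{5}$$
Since $\pi(u^L)=3^{-|u|-1}\omega(u^L)/\omega(U)$, every balanced node satisfies $3^{-|u|-1}\le2\omega(U)\pi(u^L)/\omega(u)$. So the balanced nodes contribute at most $2\omega(U)\,\mathbb E\,\mathrm{Fut}_s(g_{h_s})$ to the sum in (5). By Lemma 2 and (4), this is
$$O\big(\Delta\,\delta(U)+\Delta/k+\ln m\cdot\omega(U)\,\mathbb EA\big).$$

**Unbalanced nodes.** There are none in case (i). In case (ii) we have $A=1$, and an unbalanced node $u$ contributes at most $3^{-|u|}\omega(u)=\omega(U)\pi(u)$ to the sum. Some child of $u$ has conditional probability below $1/6$ under $\pi$. By Pinsker's inequality, the law of the step from $u$ has relative entropy at least $1/18$ with respect to the uniform law. The chain rule then gives
$$\sum_{u\text{ unbalanced}}\pi(u)\le18\,\mathrm{KL}(\pi\,\|\,\mathrm{uniform})\le18\ln k\le18\ln m.$$
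Substituting both contributions into (5) proves the lemma. ∎

For Theorem 1, we weight each piece by how poorly the current pool does on it. Each new model then halves the pool's expected gap, up to an additive $O(\lambda)$.

*Proof of Theorem 1.* The case $m/Q<m^{1/10}$ is treated in Appendix C.2. Otherwise it suffices to achieve excess risk $O(\lambda)$ at polylogarithmic cost. We may assume that $\lambda$ is below a small constant.

Let $\Delta=\lceil\max\{18,2C\}\ln m\rceil$, and start with $P=\{1\}$ at depth $d_0$. In one stage, given $P$ ready at depth $d$, set $U=v_d$ and $x=v_{d+\Delta}$. Assign each piece $y$ its own $N$ independent uniform times, and define
$$\omega(y)=\max\Big\{\frac1k,\ \min_{i\in P}\hat\ell_i(y)-\min_{i\in[m]}\hat\ell_i(y)\Big\}.$$
Given $P$ and $U$, this function is independent of $x$. Its values are computed only when requested, each with one ERM call and $(|P|+1)N$ value queries. By (3), $\mathbb E|\omega(y)-\gamma(P,y)|\le2/k$.

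Run Algorithm 1 and add its output $h$ to the pool. The new pool is ready at depth $d+\Delta$, and
$$\gamma(P\cup\{h\},x)\le\min\{f_h(x),\omega(x)\}+|\omega(x)-\gamma(P,x)|.$$
Apply Lemma 3(ii) conditionally on $P$, $U$ and $\omega$. By (1), $\mathbb E\,\delta(U)\le2\Delta/k$. By (2), $\mathbb E\,\omega(U)\le\mathbb E\,\gamma(P,U)+(2\Delta+2)/k$. Hence
$$\mathbb E\,\gamma(P\cup\{h\},v_{d+\Delta})\le\tfrac12\,\mathbb E\,\gamma(P,v_d)+O(\lambda).$$

After $\lceil\log_2(1/\lambda)\rceil$ stages the expected gap is $O(\lambda)$. Lemma 1 adds another $O(\lambda)$, since $V=O(\ln m)$. The total descent is $O(k\lambda\log(1/\lambda))\le k/2$. The total cost is polynomial in $k$ and $\ln m$, so it is at most $Q$. ∎

## 3 An Optimal Planned Algorithm

A planned learner cannot adapt $\omega$ to the data, so we take $\omega\equiv1$. Lemma 3 then involves the maximum of the pool's gap along a random path, which can exceed its mean by a logarithmic factor. Starting each stage at a random depth removes this factor.

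Let $\epsilon_a=\lambda^{1-2^{-a}}$, $\Delta_a=\lceil18k\epsilon_a\rceil$ and $J=\lceil\ln(2/\lambda)\rceil$.

> **Algorithm 2: Planned ERM**
>
> 1. Set $d\gets d_0$ and $P\gets\emptyset$.
> 2. For $a=1,\dots,q$:
>    - Draw $r$ uniformly from $\{0,\dots,J-1\}$.
>    - Run Algorithm 1 with $U=v_{d+r\Delta_a}$, $x=v_{d+(r+1)\Delta_a}$ and $\omega\equiv1$.
>    - Add its output to $P$, and set $d\gets d+(r+1)\Delta_a$.
> 3. Choose a model from $P$ by Lemma 1.

*Proof of Theorem 3.* We may assume that $\lambda$ is below a small constant depending on $q$. Then $\Delta_a\ge18\ln m$, and the total descent is $O(qJk\sqrt\lambda)\le k/2$. The window and the samples depend only on the learner's coins, and the cost is $\mathrm{polylog}(n)$. For $q=1$, step 3 needs no queries.

Let $\Gamma_a$ be the value of $\mathbb E\,\gamma(P,v_d)$ after stage $a$. Lemma 3(i) with $\kappa\equiv1$, together with (1), gives $\Gamma_1=O(\sqrt\lambda)$.

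**A later stage.** Consider stage $a\ge2$, starting at depth $d$. Let $i_0$ be the best member of $P$ on $v_d$. For $0\le r\le J$, put
$$Y_r=\ell_{i_0}(v_{d+r\Delta_a})-\ell_*(v_{d+r\Delta_a})+\lambda\in[\lambda,2].$$
Along the path, $\ell_{i_0}$ is a martingale and $\ell_*$ is a supermartingale, so $(Y_r)$ is a submartingale. By (1),
$$\mathbb EY_J\le\Gamma_{a-1}+2J\Delta_a/k+\lambda.\tag{6}$$
We apply Lemma 3(i) with $\kappa=f_{i_0}+\lambda$, conditionally on $r$, $P$ and the path down to $U$. The new gap on $x$ is at most $\min\{f_h(x),\kappa(x)\}$. Moreover, $\kappa(x)=Y_{r+1}$ and $\kappa(U)\ge Y_r$.

**The maximum along the path.** Doob's inequality [Doo53] states that a nonnegative martingale $Z_0,\dots,Z_\Delta$ satisfies
$$\mathbb E\max_jZ_j\le\tfrac e{e-1}\big(1+\mathbb E[Z_\Delta\ln^+Z_\Delta]\big).$$
Apply it to $Z_j=\kappa(u_j)/\kappa(U)$, and use $z\ln^+z\le z\ln z+1/e$. Writing $\phi(y)=y\ln(y/\lambda)$, we get, under the same conditioning,
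$$\mathbb EA\le3\big(\kappa(U)+\mathbb E\,\phi(Y_{r+1})-\phi(\kappa(U))\big).$$
The function $\phi$ is nonnegative and increasing on $[\lambda,2]$, so $\phi(\kappa(U))\ge\phi(Y_r)$. Now remove the conditioning. The sum over $r$ telescopes, and $\phi(Y_J)\le JY_J$, so
$$\mathbb EA\le3\,\mathbb EY_J+\frac3J\,\mathbb E\,\phi(Y_J)\le6\,\mathbb EY_J.$$

**The recursion.** Combining this with Lemma 3, (1) and (6),
$$\Gamma_a=O\Big(\epsilon_a+\frac{\lambda}{\epsilon_a}\Gamma_{a-1}+J\lambda\Big).$$
We have $\epsilon_a^2=\lambda\epsilon_{a-1}$ and $J\lambda=O_q(\epsilon_a)$, so induction gives $\Gamma_a=O_q(\epsilon_a)$. Lemma 1 adds only $O(\lambda)$. ∎

## A Proof of the General Lower Bound

Both lower bounds use the following construction. Fix an integer $B\ge2$ and let $K=\lfloor\log_Bn\rfloor+1$. The *level* of an integer $w\in[n]$ is $\lfloor\log_Bw\rfloor\in\{0,\dots,K-1\}$.

For each level $j$, cut $[n]$ into consecutive *cells* of length $\lceil B^{j-1}\rceil$, the last possibly shorter. A level-$j$ *segment* is a nonempty union of at most $B^2+1$ consecutive level-$j$ cells. Segments of different levels count as distinct. We also view a level-$j$ segment $I$ as a loss function, equal to $j/(2K)$ on $I$ and to $1$ elsewhere. The definitions give three facts.

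- **(a)** A cell of level at most $j$ that contains time $s$ ends no later than $s+B^{j-1}$.
- **(b)** Every window whose length has level $j$ lies inside a level-$j$ segment.
- **(c)** Every time lies in at most $K(B^2+1)(B^2+2)/2\le D:=KB^4$ segments.

In both proofs the instance is random. By averaging, it suffices to bound the expected excess risk with the learner's coins fixed. We may assume that the learner respects its budget and makes a valid choice whatever answers it receives.

*Proof of Theorem 2.* Take $B=\lfloor(m/Q)^{1/12}\rfloor$. The hypothesis ensures $B\ge8K$.

**The hard instance.** Give each segment $I$ an independent uniform label $\sigma(I)\in[m]$. Let $\ell_i$ be the pointwise minimum of the segments with label $i$, or the constant $1$ if there are none.

A segment is *exposed at time $t$* if its last cell starts at or before $t$. Define $\ell^t$ like $\ell$, using only the segments exposed at time $t$. Then $\ell^0\ge\ell^1\ge\dots\ge\ell^n=\ell$.

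On a sample $T$, the oracle finds the least $\tau$ with $\min_i\ell_i^\tau(T)=\min_i\ell_i(T)$, and returns the smallest $i$ minimizing $\ell_i^\tau(T)$. This is a valid answer because $\ell\le\ell^\tau$.

**An ideal run.** Suppose that each query at time $t$ is instead answered by the same rules with $\ell^t$ in place of $\ell$. Everything the learner does through time $t$ is then determined by the labels exposed at time $t$. Given these, the other labels are independent and uniform.

Suppose this run stops with $(t,w,\hat\imath)$, and let $j$ be the level of $w$. By (a), every exposed segment of level at most $j$ ends by time $t+w/B$. So $\ell^t_{\hat\imath}(s)\ge(j+1)/(2K)$ on all but a $1/B$ fraction of the window. By (c), at each $s$ the conditional probability that $\ell_{\hat\imath}(s)\ne\ell^t_{\hat\imath}(s)$ is at most $D/m$. By (b), some model has loss at most $j/(2K)$ throughout the window. The expected excess risk of the ideal run, measured by $\ell$, is therefore at least
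$$\frac1{2K}-\frac1B-\frac Dm.$$

**The real run is almost always ideal.** Consider a query of the ideal run at time $t$, and condition on the exposed labels. Call a segment *pending* if it meets $[t]$ but is not exposed. Every pending segment contains $t$, so there are at most $D$ of them.

A value query about model $i$ has the same real and ideal answer unless a pending segment has label $i$. This has probability at most $D/m$.

For an ERM call on $T$, suppose that no pending segment shares its label with another segment meeting $T$. This fails with probability at most $|T|D^2/m$. If $i$ labels no pending segment, then $\ell_i(T)=\ell^t_i(T)$. If $i$ labels a pending segment $I$, delete the cells of $I$ that start after $t$. The result is an exposed segment $I'$, and
$$\ell_i(T)=I(T)=I'(T)\ge\ell^t_{\sigma(I')}(T).$$
Thus $\min_i\ell_i(T)=\min_i\ell_i^t(T)$, and the real and ideal answers coincide.

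Summing over queries, the two runs differ with probability at most $QD^2/m$. Since $D\le B^5$ and $Q/m\le B^{-12}$, we have $(D+QD^2)/m\le1/B$. The real expected excess risk is thus at least $1/(2K)-2/B\ge1/(4K)$. Finally, $K=O(1+\log n/\log(m/Q))$. ∎

## B Proof of the Lower Bound for Planned Learners

We add copies of each segment that fail on sparse random sets. The oracle returns a copy that fails just after the training data, for a duration whose scale it guesses at random.

*Proof of Theorem 4.* Let $Q=m^{1/10}$, $B=\lfloor m^{1/100}\rfloor$ and $M=\lceil m^{1/5}\rceil$. Again $B\ge8K$.

**The hard instance.** Give every cell of every level an independent uniform color in $[M]$. The *shadow* of a level-$b$ cell consists of the $B^{b+1}$ times following it. Let $Z_{b,\theta}$ be the union of the shadows of the level-$b$ cells of color $\theta$.

A *template* is either a segment $I$ or a triple $(I,b,\theta)$. The triple has loss $1$ on $Z_{b,\theta}$ and agrees with $I$ elsewhere. Both kinds are said to *cover* the times in $I$. Each time is covered by at most
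$$D':=D(KM+1)\le B^6M\le2m^{0.26}$$
templates. Give each template $o$ an independent uniform label $\sigma(o)\in[m]$. Let $\ell_i$ be the pointwise minimum of the templates with label $i$, or $1$ if there are none.

**The oracle.** Put $r_a=K^{2^{-a}}$ for $0\le a\le q$. For each segment $I$ and time $s$, draw an independent *offset* $\rho(I,s)$ by choosing $a\in\{0,\dots,q\}$ uniformly and then choosing a uniform integer in $[1,r_a]$. Thus
$$\Pr[\rho(I,s)=y]\ge\frac1{(q+1)r_a}\quad\text{for all integers }1\le y\le r_a.\tag{7}$$

For a sample $T$, let $I_T$ be a segment minimizing $I(T)$. Ties go to the earliest right endpoint, and then follow a fixed order. The last cell of $I_T$ contains a time of $T$: the segment meets $T$, and a last cell that missed $T$ could be deleted.

Let $s_T$ be the last time of $T$ in $I_T$, and let $j_T$ be the level of $I_T$. Put $b_T=\max\{0,\,j_T-\rho(I_T,s_T)\}$. Let $\theta_T$ be the color of the level-$b_T$ cell containing $s_T$, and set $o_T=(I_T,b_T,\theta_T)$. The oracle returns $\sigma(o_T)$ if this model minimizes $\ell_i(T)$, and the smallest minimizer otherwise.

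**An ideal run.** The learner's coins determine its window $(t,t+w]$ and its samples $T_1,\dots,T_q$. Let $j$ be the level of $w$, and abbreviate the subscript $T_a$ to $a$. In the ideal run, call $a$ returns $\sigma(o_a)$, and value queries are answered from the table $\tilde\ell$ built from $o_1,\dots,o_q$ alone. Condition on all offsets. There are three possible discrepancies.

1. The set $Z_{b_a,\theta_a}$ may contain a time of $T_a$ lying in $I_a$. Each such time is in at most $B^2$ level-$b_a$ shadows, all cast by cells that end before $s_a$. The colors of those cells are independent of $\theta_a$. The total probability is at most $QB^2/M$.
2. Two templates covering sample times may share a label. This has probability at most $(QD')^2/m$.
3. A value query may concern an entry at which $\ell\ne\tilde\ell$. The ideal run is determined by the colors and the labels of $o_1,\dots,o_q$, so this has probability at most $D'/m$ per query. The same bound holds for the output model at each time of the window.

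If the first two events do not occur, every model has loss at least $I_a(T_a)=o_a(T_a)$ on $T_a$, so the real oracle also returns $\sigma(o_a)$. The total error is at most
$$\frac{QB^2}M+\frac{(QD')^2}m+\frac{(Q+1)D'}m=O(m^{-0.08})\le\frac1B.$$
Together with (b), this yields the following implication for any $r\ge1$.

$(\ast)$ *If the offsets force every $o_a$ to be at least $(j+r)/(2K)$ on $(t+w/B,\,t+w]$, then the conditional expected excess risk is at least $r/(2K)-2/B\ge r/(4K)$.*

**Spoiling one call.** Let $b_a^*\ge j$ be the level of $t+w-s_a$. Call $a$ is *spoiled* if $j_a\le b_a^*$ or $\rho(I_a,s_a)=j_a-b_a^*$. We claim that $o_a$ then equals $1$ on $(t+w/B,\,t+w]$.

By (a) and $s_a\le t$, a cell of level at most $b_a^*$ containing $s_a$ ends by time
$$s_a+(t+w-s_a)/B\le t+w/B.$$
If $j_a\le b_a^*$, this applies to the last cell of $I_a$, which proves the claim. Otherwise $b_a=b_a^*$, and it applies to the cell that defines $\theta_a$. The shadow of that cell extends through $t+w$, because $B^{b_a^*+1}>t+w-s_a$. The claim follows in this case too.

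Put $y_a=j_a-j$. Each call is either spoiled automatically, or spoiled by one particular offset in $[1,y_a]$.

**Combining the calls.** Order the calls so that $y_1\ge\dots\ge y_q$. If there are fewer than $q$, regard the missing ones as spoiled, with $y_a=-\infty$. Let $p$ be the largest index with $y_p>r_p$, or $0$ if there is none.

For $a\le p$ we have $y_a>r_p$, so $o_a\ge(j+r_p)/(2K)$ everywhere. For $a>p$ we have $y_a\le r_a$. Distinct pairs $(I_a,s_a)$ have independent offsets, and equal pairs need the same offset. By (7), all calls $a>p$ are spoiled with probability at least $\prod_{a>p}((q+1)r_a)^{-1}$.

On that event $(\ast)$ applies with $r=r_p$, because $(j+r_p)/(2K)\le1$. Excess risk is never negative, so its expectation is at least
$$\frac{r_p}{4K}\prod_{a=p+1}^q\frac1{(q+1)r_a}\ \ge\ \frac{K^{-(1-2^{-q})}}{4(q+1)^q},$$
where we used $2^{-p}-\sum_{a=p+1}^q2^{-a}=2^{-q}$. Since $K=O(1+\log n/\log m)$, the theorem follows. ∎

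## C Other Omitted Proofs

### C.1 Proof of Lemma 1

Draw one uniform time from each of the $3^V$ descendants of $v_d$ at depth $d+V$. Treat these times as successive rounds of an experts problem on $P$. Exponential weights has average regret at most $\sqrt{\ln|P|/(2\cdot3^V)}\le1/k$ [CL06, Theorem 2.2]. Run it on the rounds preceding that of $v_{d+V}$, and output a draw from its current distribution.

This distribution is independent of the time sampled in $v_{d+V}$, and the round is uniform. So, given $P$ and $v_d$, the expected loss on the window is at most $\min_{i\in P}\ell_i(v_d)+1/k$. Subtract $\ell_*(v_{d+V})$, take expectations and apply (1). ∎

### C.2 Proof of Theorem 1 for Large Budgets

Let $R=m/Q<m^{1/10}$. Since $R\ge(\ln mn)^c$, each of $k$, $N$ and $3^V$ is at most $R/10$. Set $p=\lceil m/R^2\rceil$, $\Delta=\lceil3\log_3R\rceil$ and $H=3^\Delta\in[R^3,3R^3)$. If $\Delta+V>k/2$, then $\log R=\Omega(\log n)$ and there is nothing to prove.

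Number the pieces of $U=v_{d_0}$ as $1,\dots,H$, and assign $N$ uniform times to each. Let the *leader* $h_y$ be the oracle's answer on the times of pieces $1,\dots,y$, with equal weights. Let $S$ consist of $p$ independent uniform models. For the target piece $x=v_{d_0+\Delta}$, take the pool $P_x=S\cup\{h_y:y<x\}$ and apply Lemma 1. Since $Q\ge R^9$, the cost is at most $H^2N+(p+H)3^V\le Q$.

Let $\tau$ be the last index with $h_\tau\in S$, or $0$ if there is none. The be-the-leader induction [KV05], started at $\tau$, gives
$$\sum_{y\le\tau}\hat\ell_{h_\tau}(y)+\sum_{y>\tau}\hat\ell_{h_y}(y)\le\min_i\sum_{y\le H}\hat\ell_i(y).$$
The model used for piece $y$ on the left belongs to $P_y$, unless $y>\tau$ and $h_y$ is a leader for the first time. Let $Z$ count these exceptions.

If $Z\ge z$, then $S$ misses the $z$ distinct leaders whose first appearances are latest. The leaders do not depend on $S$, so this has probability at most $e^{-zp/m}$. Hence $\mathbb EZ\le m/p\le R^2$. Using (3), we conclude that
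$$\mathbb E\Big[\min_{i\in P_x}\ell_i(x)\Bigm|U\Big]\le\ell_*(U)+\frac{R^2}H+k^{-4}\le\ell_*(U)+\frac2k.$$
By (1) and Lemma 1, the expected excess risk is $O((\Delta+V)/k)=O(\log R/\log n)$. ∎
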